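# Exact minimax error in the time-varying β-model: the cost of the reference node and of the endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $1+o(1)$, the smallest uniform error with which the parameter curves of the time-varying directed β-model on $n$ nodes can be estimated from $N$ independent snapshots. We assume a fixed bound on the first two derivatives, a fixed positive continuous density for the observation times, and edge variances at least $1/Q$. The result holds for fixed or growing $n$ whenever $N\to\infty$ and $Q\log n=o(Nn)$, which is exactly when uniform consistency is possible. It shows two effects that are absent for a single curve. For fixed $Q$, uniform times and $N=n^\psi$ with $\psi>1/4$, the customary constraint $\beta_n(t)=0$ gives the interior minimax constant a phase transition at $\psi=4$. Over the whole observation period, the two endpoints alone determine the minimax error until $\psi=8.32\ldots$

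**Key words:** β-model; Dynamic networks; Exact constants; Identifiability constraint; Minimax lower bound

## 1 Introduction

The β-model describes degree heterogeneity by giving every node its own parameter. Its static theory covers consistency (Chatterjee et al., 2011), existence of the MLE (Rinaldo et al., 2013), limit distributions (Yan and Xu, 2013), directed edges (Yan et al., 2016) and, recently, the minimax rate for one coordinate in sparse networks (Feng et al., 2026). Du et al. (2023) let the sender and receiver effects vary smoothly in time and estimated them by a kernel-smoothed likelihood. With bounded derivatives and the best bandwidth, their uniform error bound has order $Q^3\{\log(Nn)/(Nn)\}^{2/5}$ and requires $Q\ll\{Nn/\log(Nn)\}^{1/15}$. They give no lower bound. Work on related dynamic models gives rates up to unspecified constants (Pensky, 2019; Bong et al., 2020; Karlé and Tyagi, 2021).

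The closest exact results concern one regression curve. Korostelev (1993) and Donoho (1994) found the sharp sup-norm constant, and Bertin (2004) and Gaïffas (2007) extended it to random designs. These results cannot be applied node by node. The curves of a network share their observation times and are all measured against the same noisy reference node, so their errors are dependent. Their number may also grow, and the edges may be very sparse.

In this paper, we find the exact limit to which the uniform bound of Du et al. can be improved when the derivative bound is fixed. We make three contributions. First, we prove a lower bound for all estimators, given by one variational formula throughout the range where uniform consistency is possible. Its proof uses a two-level prior, in which a sign hidden at the reference node adds to a sign hidden at some other node. Second, we construct an estimator that attains the bound, constant included. Third, we evaluate the formula, which gives the exact costs of the reference node and of the endpoints.

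After fixing notation, we give the model, the estimator and the results in Section 2. Section 3 discusses their scope. All proofs are in the Appendix.

### 1.1 Notation

Write $[n]=\{1,\ldots,n\}$, $x_+=\max(x,0)$ and $\sigma(x)=e^x/(1+e^x)$. Limits are taken along an arbitrary sequence of problems, and $x\sim y$ means $x/y\to1$. For $z\in\mathbb R^{2n}$, let $(Bz)_{ij}=z_i-z_{n+j}$ for $i\ne j$. Put $L=B^\top B$, with pseudoinverse $L^+$. The standard basis vectors are $\mathbf e_u$.

Let $\mathcal G$ be the set of compactly supported $g\in C^2(\mathbb R)$ with $\|g\|_\infty=1$ and $|g''|\le1$. Let $J_1$ and $J_2$ be the infima of $\int_0^\infty g^2$ and $\int_{\mathbb R}g^2$, respectively, over functions with $g(0)=1$ and 1-Lipschitz derivative. Their values follow from Fuller's control problem, as recalled in the Appendix (see also Leonov, 1999). With $\gamma=\{(\sqrt{33}-1)/24\}^{1/2}$,
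$$
J_1=\tfrac25\sqrt\gamma=0.2667\ldots,\qquad
J_2=\tfrac45\big(\gamma^2+2\gamma+\tfrac23\big)\big(\gamma+\tfrac12\big)^{-3/2}=1.5280\ldots \tag{1}
$$

## 2 Our results

### 2.1 Data structure and the model

The times $T_1,\ldots,T_N$ are independent with density $f$ on $[0,1]$. Given the times, the edges $A_{ij}(T_\ell)$, $i\neq j$, are independent Bernoulli variables with means $p_{ij}(T_\ell)$, where
$$
p_{ij}(t)=\sigma(\eta_{ij}(t)),\qquad \eta_{ij}(t)=\alpha_i(t)+\beta_j(t).
$$
We identify $\theta=(\alpha,\beta)$ through a nonempty reference set $R\subset[n]$:
$$
\sum_{j\in R}\beta_j(t)=0,\qquad \tau:=1/|R|. \tag{2}
$$
Du et al. use $R=\{n\}$, while $R=[n]$ centers the receiver effects.

Let $\Theta$ consist of the twice continuously differentiable $\theta$ that satisfy (2) and
$$
|\theta_u'(t)|\le C,\qquad |\theta_u''(t)|\le C,\qquad v_{ij}(t):=p_{ij}(t)\{1-p_{ij}(t)\}\ge1/Q
$$
for all $u$, $t$ and $i\ne j$. Thus $C$ and $Q$ play the roles of their $C_{Nn}$ and $Q_{Nnh}$. The loss is
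$$
\|\hat\theta-\theta\|_I=\sup_{t\in I}\|\hat\theta(t)-\theta(t)\|_\infty,
$$
where $I$ is either $[0,1]$ or a fixed closed interval of positive length inside $(0,1)$. Put $f_*=\min_If$ and $f_\partial=\min\{f(0),f(1)\}$.

Define
$$
\bar{\mathbf e}=\tau\sum_{j\in R}\mathbf e_{n+j},\qquad \mathbf c_u=\mathbf e_u-\bar{\mathbf e},\qquad r=\max_{u\in[2n]}\mathbf c_u^\top L^+\mathbf c_u,\qquad d=\frac{1+\tau}{Qr}.
$$
The number $d$ measures the worst-case information per node in one snapshot. Lemma 1 shows that $(n-2)/Q\le d\le(n+1)/Q$.

### 2.2 Parameter estimation

The estimator uses a small fixed $\epsilon>0$ and a bandwidth $h$ slightly above the value $h_*$ defined in Section 2.3. It has three steps.

First, we compute pilot logits $\tilde\eta_{ij}(t)$ from $\lfloor\epsilon N\rfloor$ snapshots, using the count ratios of Lemma 5.

Second, for each remaining snapshot we form the working responses
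$$
(Y_\ell)_{ij}=\tilde\eta_{ij}(T_\ell)+\frac{A_{ij}(T_\ell)-\sigma(\tilde\eta_{ij}(T_\ell))}{\sigma'(\tilde\eta_{ij}(T_\ell))}.
$$

Third, on an equally spaced grid of $I$ that contains its endpoints and has mesh between $\epsilon h/2$ and $\epsilon h$, we estimate $\vartheta=(\alpha,-\beta)$ by
$$
\hat\vartheta_u(t)=\sum_\ell w_\ell(t)\,\mathbf c_u^\top L^+B^\top Y_\ell. \tag{3}
$$
We interpolate linearly between grid points. The weights, given by Lemma 4, depend on the observed times but not on the edges.

### 2.3 Theoretical properties

**Condition 1.** The constant $C>0$ is fixed. The density $f$ is fixed, continuous and positive on $[0,1]$. Moreover, $n\ge3$ and $Q\ge5$.

**Condition 2.** $N\to\infty$ and $Nn/(Q\log n)\to\infty$.

Otherwise $n$, $Q$ and $R$ may vary freely. For $\rho\in[0,1]$, put $\lambda_\rho=\rho/\{2(1+\tau\rho)\}$. For bounded, compactly supported $g$ and $\nu,\kappa>0$, define
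$$
\Psi_g(\nu,\kappa)=\max_{0\le\rho\le1}\Big\{\nu\int\big(1-e^{-\lambda_\rho\kappa g(s)^2}\big)\,ds-\rho\log n\Big\},\qquad \Psi=\inf_{g\in\mathcal G}\Psi_g.
$$
The interior and endpoint bandwidths are
$$
h_\circ=\sup\big\{h\in(0,1]:\Psi(Nf_*h,\,dC^2h^4)\le\log(1/h)\big\},\qquad
h_\partial=\Big(\frac{2\log n}{J_1f_\partial NdC^2}\Big)^{1/5}. \tag{4}
$$
Let $h_*=h_\circ$ if $I\subset(0,1)$, and $h_*=\max(h_\circ,h_\partial)$ if $I=[0,1]$. Our main result says that the minimax error is $\delta_*=Ch_*^2$.

**Theorem 1.** *Under Conditions 1 and 2, $\delta_*\to0$, and for every fixed $\epsilon\in(0,1)$,*
$$
\inf_{\hat\theta}\sup_{\theta\in\Theta}P_\theta\big\{\|\hat\theta-\theta\|_I\ge(1-\epsilon)\delta_*\big\}\to1,\qquad
\inf_{\hat\theta}\sup_{\theta\in\Theta}P_\theta\big\{\|\hat\theta-\theta\|_I\ge(1+\epsilon)\delta_*\big\}\to0.
$$

**Remark 1.** Formula (4) can be read as follows. A large error occurs in a time window when the window contains few snapshots, the edges into the reference set are misleading, and the edges of some other node are misleading too. The first two events have about $1/h$ chances to occur, and the third has $n$ further chances in each window. The function $\Psi$ is the exponent of the most likely combination.

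Condition 2 cannot be weakened.

**Proposition 1.** *Under Condition 1, an estimator with $\|\hat\theta-\theta\|_I\to0$ in probability, uniformly over $\Theta$, exists if and only if Condition 2 holds.*

We next evaluate $\delta_*$. Set $a=\frac15\log(Nd/\log n)$, $b=\log n$ and
$$
\Gamma_\tau=\begin{cases}2(\sqrt b+\sqrt{\tau a})^2,&a\le\tau b,\\ 2(1+\tau)(a+b),&a\ge\tau b.\end{cases}
$$

**Theorem 2.** *Assume Conditions 1 and 2.*

*(i) If $N\gg d^{1/4}\log n$, then*
$$
\delta_*\sim\frac{C^{1/5}}{(Nd)^{2/5}}\max\Big\{\frac{\Gamma_\tau}{J_2f_*},\ \frac{2\log n}{J_1f_\partial}\Big\}^{2/5},
$$
*where the second entry is omitted if $I\subset(0,1)$.*

*(ii) If $d(\log N/N)^4\gg1+\log n/\log N$, then $\delta_*\sim\frac C{16}\{\log N/(f_*N)\}^2$.*

For example, let $Q$ be fixed, $f$ uniform, $n\to\infty$ and $N\sim n^\psi$ with $\psi>1/4$. Then
$$
\delta_*\sim C^{1/5}\{GQ\log n/(J_2Nn)\}^{2/5},
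$$
where $G$ is as follows.

| Constraint | $I\subset(0,1)$ | $I=[0,1]$ |
|---|---|---|
| $\beta_n=0$ | $2\{1+\sqrt{(1+\psi)/5}\}^2$ for $\psi\le4$; $\;4(6+\psi)/5$ for $\psi\ge4$ | $\max\{2J_2/J_1,\ 4(6+\psi)/5\}$ |
| $\sum_j\beta_j=0$ | $2(6+\psi)/5$ | $\max\{2J_2/J_1,\ 2(6+\psi)/5\}$ |

In each row, the bound $C$ applies to the curves as normalized in that row.

**Remark 2.** For large $n$, a single reference node doubles the worst-case variance of a coordinate, so one might expect it to multiply the error by $2^{2/5}$. In case (i), on an interior interval, this is correct when $a\ge b$. For $a<b$ the factor is $\{1+2\sqrt{ab}/(a+b)\}^{2/5}$. In very sparse networks, where $Nn/Q=n^{o(1)}$, the reference node therefore costs nothing to first order. The two branches of $\Gamma_\tau$ are those of the maximum in the two-level random energy model of Derrida (1985).

**Remark 3.** For one regression curve, the endpoints do not affect the sharp constant (Gaïffas, 2007). Here $n$ curves can fail at an endpoint, and this outweighs the whole interior over a wide range. In the table, $2J_2/J_1=11.457\ldots$. The endpoints thus determine the error for $\psi<8.32\ldots$ under $\beta_n=0$, and for $\psi<22.64\ldots$ under centering.

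**Remark 4.** Case (i) replaces the factor $Q^3$ of Du et al. by $Q^{2/5}$. Case (ii) shows that the assumption $Nh\to\infty$ in their Theorem 1 must be strengthened. With $Q$ fixed, $f$ uniform, $n=N^8$ and $h=\sqrt{\log N}/N$, that theorem asserts an error of $O_p(N^{-2}\log N)$. No estimator achieves this throughout $\Theta$. A comparable change of rate occurs for functional data observed at common times (Cai and Yuan, 2011).

## 3 Discussion

For a fixed derivative bound, no first-order improvement of Theorem 1 is possible in the worst case over $\Theta$. Our estimator is tuned with knowledge of $C$, $Q$, $f_*$ and $f_\partial$, and its purpose is to show that the lower bound is attained. We do not claim that the kernel-smoothed likelihood estimator attains it.

We have not treated diverging $C$, adaptation to unknown smoothness, or dependence between snapshots. It would also be useful to find the local constant around a given heterogeneous network, where the choice of a well-connected reference node should matter.

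## Appendix: Proofs of Theorem 1, Theorem 2 and Proposition 1

Fix $\epsilon\in(0,1/5)$. It suffices to prove Theorem 1 with factors that tend to one as $\epsilon\to0$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\epsilon,C,f,I$. By passing to subsequences, we may assume that $n$ is constant or tends to infinity, and that each case distinction below holds along the whole sequence.

We often use $|\sigma''|\le\sigma'$. The functions $\Psi_g$ are nonnegative and nondecreasing in both arguments. Directly from the definition,
$$
\Psi_g(c\nu,\kappa)\le c\Psi_g(\nu,\kappa)\quad(c\le1),\qquad \Psi_g(c\nu,\kappa)\ge c\Psi_g(\nu,\kappa)\quad(c\ge1). \tag{5}
$$
The same properties hold for $\Psi$. By monotonicity, the inequality in (4) holds for $h<h_\circ$ and fails for $h>h_\circ$.

**The constants in (1).** We use the known solution of Fuller's problem (Zelikin and Borisov, 1994). Let $W(x,y)$ be the minimum of $\int_0^\infty g^2$ subject to $g(0)=x$, $g'(0)=y$ and $|g''|\le1$ almost everywhere. The minimizer has compact support. The function $W$ is convex and continuously differentiable, with $\partial_yW=0$ on the switching curve $x=-\gamma y|y|$. To the right of that curve,
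$$
W(x,y)=x^2y+\tfrac23xy^3+\tfrac2{15}y^5+A_0(x+y^2/2)^{5/2}.
$$
The equation $\partial_yW(\gamma,-1)=0$ determines $A_0$. Convexity gives $J_2=2W(1,0)=2A_0$ and $J_1=W(1,-\gamma^{-1/2})$, which yields (1). By mollifying and rescaling, both infima are approached by smooth compactly supported functions. In particular, $\inf_{\mathcal G}\int g^2=J_2$.

### A.1 Two preliminary lemmas

**Lemma 1.** *(i) We have $(n-2)/Q\le d\le(n+1)/Q$ and $\|L^+\|_{\rm op}=1/(n-2)$. For every $u$, $\|BL^+\mathbf e_u\|_\infty\lesssim1/n$ and $\|BL^+\mathbf e_u\|_1\lesssim1$.*

*(ii) If $h_\circ<h<1$, then*
$$
Nh\gtrsim\log(1/h),\qquad Ndh^5\gtrsim\log(n/h). \tag{6}
$$

*(iii) Under Condition 2, $h_\circ\to0$ and $h_\partial\to0$.*

*Proof.* (i) The matrix $L$ is the Laplacian of $K_{n,n}$ with a perfect matching removed. Its eigenvalues are $0,n-2,n,2n-2$, and its kernel consists of the constants. Since $\|\mathbf c_u\|_2^2\le1+\tau$, we get $r\le(1+\tau)/(n-2)$. For $u\le n$, we have $\|\mathbf c_u\|_2^2=1+\tau$ and $\mathbf c_u^\top L\mathbf c_u\le(n+1)(1+\tau)$. Cauchy–Schwarz then gives $r\ge(1+\tau)/(n+1)$.

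The operator norm shows that all entries of $BL^+\mathbf e_u$ are $O(1/n)$. They sum to $\pm1/2$, because $B^\top\mathbf 1=(n-1)(\mathbf 1_n,-\mathbf 1_n)$ is an eigenvector with eigenvalue $2n-2$. By symmetry, all but $2(n-1)$ of them are equal. This proves the $\ell_1$ bound.

(ii) Fix $g\in\mathcal G$, and put $\nu=Nf_*h$ and $\kappa=dC^2h^4$. Some $\rho\in(0,1]$ satisfies
$$
\nu\int(1-e^{-\lambda_\rho\kappa g^2})>\log(1/h)+\rho\log n.
$$
The left side is both $O(\nu)$ and $O(\rho\nu\kappa)$.

(iii) Every $g\in\mathcal G$ has $|g|\ge1/2$ within distance one of its peak. Fix $h$ and take $\rho=\min(1,1/d)$. Then, for a constant $c_h>0$,
$$
\Psi(Nf_*h,dC^2h^4)\ge\rho(c_hNd-\log n)\to\infty.
$$
Hence $h_\circ\to0$. The claim for $h_\partial$ is immediate. ∎

**Lemma 2.** *There is $K=K(\epsilon)$ such that, if $g\in C^2(\mathbb R)$, $|g''|\le1$ and $g(0)=1+\epsilon$, then some $\tilde g\in\mathcal G$ supported in $[-K,K]$ satisfies $|\tilde g|\le|g|/(1+\epsilon)$.*

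*Proof.* For $D\ge1$, let $m_k=\max_{|s|\le kD}|g(s)|\ge1+\epsilon$. Taylor's formula over a unit step gives $|g'|\le3m_k$ on $[-kD,kD]$. Expanding at zero then gives $m_k\le5k^2D^2m_1$. Consequently $m_{k+1}\le2m_k$ for some $k\le k_0(D)$.

Take a smooth cutoff $0\le\chi\le1$ that equals one on $[-kD,kD]$, vanishes outside $[-(k+1)D,(k+1)D]$, and has $|\chi'|,|\chi''|\le c/D$ for an absolute constant $c$. Then $g_1=g\chi/m_k$ has $\|g_1\|_\infty\ge1$ and
$$
|g_1''|\le(1+\epsilon)^{-1}+14c/D\le1
$$
for large $D=D(\epsilon)$. Take $\tilde g=g_1/\|g_1\|_\infty$. ∎

### A.2 Proof of Theorem 1: lower bound

Choose $\eta_0$ with $\sigma'(\eta_0)=(1+\epsilon)/Q$. Every parameter constructed below satisfies (2), has logits $\eta_0+o(1)$, first derivatives $o(1)$ and second derivatives at most $C$ in absolute value. Thus it eventually lies in $\Theta$.

**Step 1: hidden signs.** Condition on the times. Suppose that a uniform random sign $\xi$ affects only one block of edge variables, whose logits are $\eta_0+\xi u_e$ with $\max_e|u_e|=o(1)$. Let $P_\pm$ be the two laws of the block, and $P_0$ its law with all logits equal to $\eta_0$. Put
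$$
X=\sum_eu_e\{A_e-\sigma(\eta_0)\},\qquad \omega=\operatorname{Var}_0X=(1+\epsilon)\sum_eu_e^2/Q.
$$
Taylor's formula gives $dP_\pm/dP_0\ge\exp\{\pm X-(1+o(1))\omega/2\}$. By Jensen's inequality and $\mathbb E_0|X|\le\sqrt\omega\le\epsilon\omega/4+1/\epsilon$,
$$
\pi:=\int\min(dP_+,dP_-)\ge e^{-1/\epsilon}\exp\Big\{-\frac{(1+\epsilon)^2}{2Q}\sum_eu_e^2\Big\}. \tag{7}
$$

Both laws contain a common mixture component of weight $\pi$. Generate the block by first tossing a coin, independent of $\xi$, that selects this component with probability $\pi$. If it is selected, call $\xi$ *hidden*. For independent signs with disjoint blocks, the hidden signs remain independent and uniform given the times, all coins, all data and all other signs.

**Step 2: windows.** Put $h_1=(1-\epsilon)h_\circ$, $h=(1-\epsilon)^4h_1$ and
$$
\delta=Ch^2,\qquad a_h=\log(1/h),\qquad \nu=(1+\epsilon)^2Nf_*h,\qquad \kappa=(1+\epsilon)^4d\delta^2.
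$$
By (4), some $g_1\in\mathcal G$ has $\Psi_{g_1}(Nf_*h_1,dC^2h_1^4)\le a_h$. After a translation and a sign change, $g_1(0)=1$. Apply Lemma 2 to $(1+\epsilon)g_1(\cdot/\sqrt{1+\epsilon})$, and call the resulting function $g$. By monotonicity and (5),
$$
\Psi_g(\nu,\kappa)\le\Psi_{g_1}(\sqrt{1+\epsilon}\,\nu,\kappa)\le(1-\epsilon)a_h. \tag{8}
$$
Again we may assume that $g(0)=1$, with support in $[-2K,2K]$.

Choose a fixed interval $I_0\subset I$ of positive length on which $f\le(1+\epsilon)f_*$. Place in it a number of order $1/h$ of disjoint windows $t_k+[-2Kh,2Kh]$, and put $g_k(t)=\delta g((t-t_k)/h)$.

We may replace the times by a Poisson process with intensity $(1+\epsilon)^2Nf_*$ on $I_0$ and $(1+\epsilon)Nf$ elsewhere. Indeed, thinning gives intensity $(1+\epsilon)Nf$, from which $N$ independent times with density $f$ can be extracted with probability tending to one. The rescaled times $s_\ell=(T_\ell-t_k)/h$ in different windows now form independent Poisson processes of rate $\nu$.

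**Step 3: poorly observed windows.** Let $\rho$ attain the maximum in $\Psi_g(\nu,\kappa)$, and write $\lambda=\lambda_\rho$. Define
$$
y=\frac1{1+\tau\rho},\qquad x=1-y,\qquad \mu=\nu\kappa\int g^2e^{-\lambda\kappa g^2},\qquad H=\nu\int(1-e^{-\lambda\kappa g^2})-\lambda\mu\ge0.
$$
The derivative of the maximized function at $\rho$ is $D=y^2\mu/2-\log n$. Optimality on $[0,1]$ gives $D_+=\rho D$. Since $x=\tau\rho y$,
$$
H+\frac{x^2\mu}{2\tau}+D_+=H+\lambda\mu-\rho\log n=\Psi_g(\nu,\kappa). \tag{9}
$$
In particular, $H\le a_h$.

In one window, let $E=\kappa\sum_\ell g(s_\ell)^2$. Let $\tilde P$ be the Poisson law with intensity $\nu e^{-\lambda\kappa g^2}$. Then $dP/d\tilde P=\exp\{\lambda(E-\mu)-H\}$, and $E$ has mean $\mu$ under $\tilde P$. The inequality $u^2e^{-u}\le2(1-e^{-u}-ue^{-u})$ for $u\ge0$ shows that $\lambda E$ has variance at most $2H$ under $\tilde P$.

Markov's inequality gives $\tilde P\{E\le(1+\epsilon)\mu\}\ge\epsilon/2$. Chebyshev's inequality gives $\tilde P\{\lambda(E-\mu)<-\sqrt{8a_h/\epsilon}\}\le\epsilon/4$. Therefore
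$$
P\{E\le(1+\epsilon)\mu\}\ge\tfrac\epsilon4\exp\{-H-\sqrt{8a_h/\epsilon}\}. \tag{10}
$$

**Step 4: the two-level prior.** Suppose first that $n\to\infty$ and $|R|\le n/2$. With independent uniform signs, set $\beta_j=0$ for $j\in R$, and
$$
\alpha_i=\eta_0+x\sum_k\xi_kg_k\quad(i\in[n]),\qquad \beta_j=-\sum_k(x\xi_k+y\xi_{kj})g_k\quad(j\notin R).
$$
The second derivatives are bounded by $(x+y)C=C$. In window $k$, edges into $R$ have logit $\eta_0+x\xi_kg_k$, and edges into $j\notin R$ have logit $\eta_0-y\xi_{kj}g_k$. Hence the signs have disjoint blocks.

Eventually $(n-1)/Q\le(1+\epsilon)d$. On the event in (10), inequality (7) shows that $\xi_k$ is hidden with probability $\gtrsim e^{-x^2\mu/(2\tau)}$, and each $\xi_{kj}$ with probability $\gtrsim e^{-y^2\mu/2}$. Call the window *ambiguous* if $\xi_k$ and at least one $\xi_{kj}$ are hidden. By (8)–(10), its probability of being ambiguous is at least a constant times
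$$
e^{-H-O(\sqrt{a_h})}\,e^{-x^2\mu/(2\tau)}\min\{1,ne^{-y^2\mu/2}\}\ge h^{1-\epsilon}e^{-O(\sqrt{a_h})}\gg h. \tag{11}
$$
The windows are independent, so the number $M$ of ambiguous windows tends to infinity in probability.

In each ambiguous window, select the first $j$ whose sign is hidden. Under the conditioning of Step 1, $\beta_j(t_k)$ equals each of $\delta$ and $-\delta$ with probability at least $1/4$, independently across windows. Any estimate is at distance at least $\delta$ from one of these values. Thus, under the prior, every estimator satisfies
$$
P\{\|\hat\theta-\theta\|_I<\delta\}\le\mathbb E(3/4)^M\to0.
$$

If $n\to\infty$ and $|R|>n/2$, take instead $\beta=0$ and $\alpha_i=\eta_0+y\sum_k\xi_{ki}g_k$. The blocks are now rows. Call a window ambiguous if some $\xi_{ki}$ is hidden. Bound (11) still holds, and the same argument forces an error of at least $y\delta$. Here $y\to1$.

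If $n$ is constant, let $u_*$ attain $r$, and put $z_u=\mathbf c_u^\top L^+\mathbf c_{u_*}/r$. Then
$$
|z_u|\le1=z_{u_*},\qquad \bar{\mathbf e}^\top z=0,\qquad \|Bz\|_2^2=1/r=Qd/(1+\tau).
$$
Take $\vartheta=(\eta_0\mathbf 1_n,0)+\sum_k\xi_kg_kz$. On the event in (10), $\xi_k$ is hidden with probability $\gtrsim\exp[-\mu/\{2(1+\tau)\}]$. Since $x+y=1$, Cauchy–Schwarz gives
$$
\frac{\mu}{2(1+\tau)}\le\frac{x^2\mu}{2\tau}+\frac{y^2\mu}2\le\frac{x^2\mu}{2\tau}+D_++\log n.
$$
As $n$ is constant, (11) applies again and forces an error of at least $\delta$ in coordinate $u_*$. This proves the lower bound whenever $h_*=h_\circ$.

**Step 5: endpoints.** Suppose that $I=[0,1]$ and $h_\partial>h_\circ$. By (6), $n\to\infty$ and $Nh_\partial\to\infty$. By symmetry, assume $f_\partial=f(0)$. Choose a smooth compactly supported $g$ on $[0,\infty)$ with $g(0)=1$, $|g''|\le1$ and $\int g^2\le(1+\epsilon)J_1$. In the original experiment, put
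$$
h=(1-\epsilon)^2h_\partial,\qquad \beta=0,\qquad \alpha_i(t)=\eta_0+\xi_iCh^2g(t/h).
$$
With probability tending to one, $\sum_\ell g(T_\ell/h)^2\le(1+\epsilon)^2Nf_\partial hJ_1$. The exponent in (7) is then at most $(1+\epsilon)^5(1-\epsilon)^{10}\log n\le(1-\epsilon)\log n$ in absolute value. So each sign is hidden with probability $\gtrsim n^{-(1-\epsilon)}$, and the number of hidden signs diverges. Each hidden sign independently forces an error of at least $Ch^2$ at $t=0$ with conditional probability at least $1/2$. ∎

### A.3 Weights and the pilot estimator

We first reduce the possible perturbations to finitely many shapes.

**Lemma 3.** *There are $K,\zeta>0$ and finite families $\mathcal F_\circ,\mathcal F_\partial$ of bounded nonnegative functions, supported in $[-K,K]$ and $[0,K]$ respectively, that depend only on $\epsilon$ and have the following properties.*

*(i) If $g\in C^2(\mathbb R)$, $|g''|\le1$ and $g(0)=1+\epsilon$, then each family contains some $\phi\le(|g|-\zeta)_+$.*

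*(ii) For $\phi\in\mathcal F_\circ$, $\Psi_\phi((1+\epsilon)\nu,\kappa)\ge\Psi(\nu,\kappa)$ for all $\nu,\kappa,n,\tau$.*

*(iii) For $\phi\in\mathcal F_\partial$, $\int\phi^2\ge J_1$.*

*Proof.* Take $K$ from Lemma 2. Let $\mathcal K$ be the uniform closure of the members of $\mathcal G$ supported in $[-K,K]$. It is compact by the Arzelà–Ascoli theorem. By continuity, each $g_0\in\mathcal K$ has $\Psi_{g_0}\ge\Psi$, and $|g_0|\ge1/2$ on an interval of length two.

Choose $z=z(g_0)\in(0,1/2)$ such that $\{0<|g_0|<z\}$ has measure at most $\epsilon$. Put $\phi=|g_0|\mathbf 1\{|g_0|\ge z\}$. For nondecreasing $F$ with $F(0)=0$,
$$
\int F(|g_0|)\le\int F(\phi)+\epsilon F(1/2)\le(1+\epsilon)\int F(\phi).
$$
This gives (ii). Cover $\mathcal K$ by finitely many balls with centers $g_0$ and radii $\epsilon z(g_0)/4$, and let $\mathcal F_\circ$ consist of the corresponding $\phi$. Given $g$, the function $\tilde g$ of Lemma 2 lies in one of these balls. Wherever its $\phi$ is positive,
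$$
|g|\ge(1+\epsilon)(\phi-\epsilon z/4)\ge\phi+\epsilon z/2.
$$
This gives (i) for $\mathcal F_\circ$.

For the second family, if $|g'(0)|>5$, then $|g|\ge2$ on $[1,2]$, and $\phi=\mathbf 1_{[1,2]}$ works. Otherwise, $g$ belongs to the set of functions on $[0,\infty)$ with initial value $1+\epsilon$, initial slope in $[-5,5]$ and 1-Lipschitz derivative. This set is compact under locally uniform convergence. Each member $g_0$ has $\int g_0^2\ge(1+\epsilon)^2J_1$. So for some $K'$ and $z>0$, the function $\phi=(|g_0|-2z)_+\mathbf 1_{[0,K']}$ satisfies (iii). It lies below $(|g|-z)_+$ whenever $\sup_{[0,K']}|g-g_0|<z$. Take a finite subcover, enlarge $K$, and let $\zeta$ be the smallest margin that occurs. ∎

The next lemma is a form of the optimal recovery duality used by Donoho (1994). Its two extra norms will control the nonlinear remainder and the Bernoulli tails.

**Lemma 4.** *Let $\mathcal F$ be either family, and let $s_1,\ldots,s_m\in\mathbb R$ satisfy $S:=\min_{\phi\in\mathcal F}\sum_\ell\phi(s_\ell)^2>0$. There are weights $w$ such that*
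$$
\operatorname{bias}(w)+\zeta\|w\|_1+(1-\epsilon)\sqrt S\,\|w\|_2+c_0S\|w\|_\infty\le1+\epsilon, \tag{12}
$$
*where $\operatorname{bias}(w)=\sup_{|g''|\le1}|\sum_\ell w_\ell g(s_\ell)-g(0)|$ and $c_0=c_0(\epsilon)>0$.*

*Proof.* Choose $c_0$ with $c_0\|\phi\|_\infty\le\epsilon/2$ for all $\phi$ in both families. Let $\mathcal U$ consist of the vectors $u+u'+u''$ with
$$
\|u\|_\infty\le\zeta,\qquad \|u'\|_2\le(1-\epsilon)\sqrt S,\qquad \|u''\|_1\le c_0S.
$$
Let $\mathcal V$ consist of the vectors $(g(s_\ell))_\ell$ with $|g''|\le1$ and $g(0)=1+\epsilon$.

These convex sets are disjoint. Otherwise, Lemma 3 gives $\phi\in\mathcal F$ with $\phi(s_\ell)\le|u'_\ell|+|u''_\ell|$ for all $\ell$. Multiplying by $\phi(s_\ell)$ and summing, $S'=\sum_\ell\phi(s_\ell)^2\ge S$ would satisfy $S'\le(1-\epsilon)\sqrt{SS'}+\epsilon S/2<S'$.

Separation gives $w\ne0$ with $\inf_{\mathcal V}\langle w,\cdot\rangle\ge\sup_{\mathcal U}\langle w,\cdot\rangle$. The right side is the sum of the three norm terms in (12), so it is positive. The constant function shows that $\sum_\ell w_\ell>0$, and we normalize this sum to one. Applying the inequality to $1+\epsilon\pm\{g-g(0)\}$ gives (12). ∎

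In (3) we use the solution of (12) with least Euclidean norm, and $w=0$ if $S=0$.

The pilot starts from the odds ratio of Mantel and Haenszel (1959). Feng et al. (2026) use different count ratios in the static model.

**Lemma 5.** *If $h\to0$ satisfies (6), there is an estimator based on $\lfloor\epsilon N\rfloor$ snapshots with $\sup_t\max_{i\ne j}|\tilde\eta_{ij}(t)-\eta_{ij}(t)|\lesssim h^2$, with probability tending to one uniformly over $\Theta$.*

*Proof.* Divide $[0,1]$ into equal bins whose length is about a large constant multiple of $h$. By (6) and Chernoff's bound, with probability tending to one every bin contains at least $Nh$ pilot times. Condition on these times.

Consider a bin with $m$ times and mean time $\bar T$. Parameters without an argument are evaluated at $\bar T$. With $\Lambda=\log(n/h)$, (6) gives $md\gtrsim\Lambda/h^4$. The Bernstein bounds below hold simultaneously over all bins and indices with probability tending to one, since there are $O(n^2/h)$ of them.

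Suppose $n\ge4$, and split $[n]$ into two nearly equal sets $V_1,V_2$. For distinct $i,k\in V_1$ and distinct $j,k\in V_2$, respectively, form the two families of counts
$$
U_{ik}=\sum_\ell\sum_{j\in V_2}A_{ij}(T_\ell)\{1-A_{kj}(T_\ell)\},\qquad
U'_{jk}=\sum_\ell\sum_{i\in V_1}A_{ij}(T_\ell)\{1-A_{ik}(T_\ell)\},
$$
where $\ell$ runs over the bin. The logarithm of $p_{ij}(1-p_{kj})$ has two bounded time derivatives, and the linear Taylor term about $\bar T$ averages to zero. Hence
$$
\mathbb EU_{ik}=\{1+O(h^2)\}\,m\sum_{j\in V_2}p_{ij}(1-p_{kj}),\qquad
\frac{\mathbb EU_{ik}}{\mathbb EU_{ki}}=e^{\alpha_i-\alpha_k+O(h^2)}.
$$
The analogous statements hold for $U'$ and $\beta$.

Since $|\eta_{ij}|\le\log Q$, the range of $\alpha$ on $V_1$ plus the range of $\beta$ on $V_2$ is at most $2\log Q$. If the first range is at most $\log Q$, then
$$
p_{ij}(1-p_{kj})\ge\tfrac14\exp\big[-\max\{0,-\eta_{ij},\eta_{kj},\alpha_k-\alpha_i\}\big]\ge1/(4Q).
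$$
Otherwise the corresponding bound holds for the second family. So in at least one family all means are $\gtrsim\Lambda/h^4$.

Every count $U$ is a sum of independent indicators, so $|U-\mathbb EU|\lesssim\sqrt{\Lambda\mathbb EU}+\Lambda$. Select the family with the larger minimum count. Its counts, and therefore its means, are all $\gtrsim\Lambda/h^4$. Their relative errors are thus $O(h^2)$. By symmetry, suppose that the first family is selected. Its log-ratios give $\tilde\alpha_i=\alpha_i+c+O(h^2)$ on $V_1$, with one common shift $c$.

Let $\bar A$ be the average adjacency matrix in the bin. For $j\in[n]$, let $\tilde\beta_j$ solve
$$
\sum_{i\in V_1\setminus\{j\}}\{\bar A_{ij}-\sigma(\tilde\alpha_i+\tilde\beta_j)\}=0.
$$
Put $v_j=\sum_{i\in V_1\setminus\{j\}}v_{ij}\gtrsim d$. Bernstein's inequality and $|p_{ij}''|\lesssim v_{ij}$ give
$$
\Big|\sum_{i\in V_1\setminus\{j\}}(\bar A_{ij}-p_{ij})\Big|\lesssim h^2v_j+\sqrt{\Lambda v_j/m}+\Lambda/m\lesssim h^2v_j.
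$$
The equation is monotone, with slope of order $v_j$ near $\beta_j-c$. Hence its solution exists and equals $\beta_j-c+O(h^2)$. The same argument, with senders and receivers exchanged and all receivers used, estimates every $\alpha_i+c$. We obtain all $\eta_{ij}(\bar T)$ to within $O(h^2)$.

For $n=3$, the last displayed bound holds for each single dyad, so $\sigma^{-1}(\bar A_{ij})$ suffices.

Finally, the mean times of the odd-numbered bins have spacings of order $h$. Linear interpolation between them, with extrapolation at the ends, preserves the error $O(h^2)$. ∎

### A.4 Proof of Theorem 1: upper bound

Put $h=h_*/(1-\epsilon)^5$, $\delta=Ch^2$ and $\kappa=d\delta^2$. Then (6) holds. Condition on a pilot sample that satisfies the bound of Lemma 5. Given the remaining times, the entries $Y$ of the $Y_\ell$ are independent, and
$$
\mathbb EY=\eta+O(h^4),\qquad \operatorname{Var}Y\le(1+o(1))Q,\qquad |Y-\mathbb EY|\le2Q. \tag{13}
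$$

For a grid point $t\in[Kh,1-Kh]$, apply Lemma 4 with $\mathcal F_\circ$ and $s_\ell=(T_\ell-t)/h$. For the other grid points, use $\mathcal F_\partial$, reversing the sign of $s_\ell$ near the right endpoint.

**Step 1: bias.** Suppose that $S>0$. We have $\mathbf c_u^\top L^+B^\top B\vartheta=\mathbf c_u^\top\vartheta=\vartheta_u$. The function $s\mapsto\vartheta_u(t\pm hs)/\delta$ extends to $\mathbb R$ with second derivative bounded by one. By Lemma 1(i), (12) and (13), the bias of (3) is at most
$$
\delta\operatorname{bias}(w)+O(h^4\|w\|_1)=\delta\operatorname{bias}(w)+o(\delta).
$$

**Step 2: noise.** The noise in (3) is $\mathbf c_u^\top Z=Z_u-\bar Z$, where
$$
Z=\sum_\ell w_\ell L^+B^\top(Y_\ell-\mathbb EY_\ell),\qquad \bar Z=\bar{\mathbf e}^\top Z.
$$
Set
$$
q=1+\epsilon-\operatorname{bias}(w)>0,\qquad \Delta=\frac{q\delta}{(1-\epsilon)^2},\qquad V=\frac{q^2}{(1-\epsilon)^4Sd}.
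$$
Then $\Delta^2/V=\kappa S$. By (12), $\|w\|_2^2\le(1-\epsilon)^2dV$ and $\|w\|_\infty\le q/(c_0S)$.

If $\|\mathbf c\|_1\le2\Delta/V$, each independent summand of $\mathbf c^\top Z$ is $O(\|\mathbf c\|_1\|w\|_\infty/d)=O(\delta)$. A centered variable $X$ with $|X|\le z$ satisfies $\log\mathbb Ee^X\le e^z\operatorname{Var}(X)/2$. Therefore, eventually and uniformly in the times,
$$
\log\mathbb Ee^{\mathbf c^\top Z}\le\tfrac12(1-\epsilon)VQd\;\mathbf c^\top L^+\mathbf c. \tag{14}
$$

If $n\to\infty$, Lemma 1(i) bounds the right side by $V\|\mathbf c\|_2^2/2$. We now use the fractional moment device of Gallager (1965). For $0<\rho\le1$, put $s=2\lambda_\rho\Delta/V$, so that $s+s/\rho\le2\Delta/V$. By Hölder's inequality,
$$
\begin{aligned}
\mathbb E\max_ue^{s(Z_u-\bar Z)}
&\le\mathbb E\Big[e^{-s\bar Z}\Big(\sum_ue^{sZ_u/\rho}\Big)^\rho\Big]\\
&\le\big(\mathbb Ee^{-s\bar Z}\big)^{1-\rho}\Big(\sum_u\mathbb Ee^{sZ_u/\rho-s\bar Z}\Big)^\rho
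\le(2n)^\rho e^{s^2V(\tau+1/\rho)/2}.
\end{aligned}
$$
The last step uses $\|\bar{\mathbf e}\|_2^2=\tau$ and $\|\mathbf e_u/\rho-\bar{\mathbf e}\|_2^2\le\rho^{-2}+\tau$. Markov's inequality, applied to $Z$ and $-Z$, gives
$$
P\Big\{\max_u|\mathbf c_u^\top Z|>\Delta\ \Big|\ \text{times}\Big\}\lesssim\min_{0\le\rho\le1}n^\rho e^{-\lambda_\rho\kappa S}. \tag{15}
$$
If $n$ is constant, use (14) with $Qd\,\mathbf c_u^\top L^+\mathbf c_u\le1+\tau$. A union bound gives $4ne^{-\lambda_1\kappa S}$, which implies (15) because $\lambda_1\ge\lambda_\rho$.

Say that $t$ *fails* if $S=0$ or the event in (15) occurs. The right side of (15) equals one when $S=0$, so the same bound holds for failure.

**Step 3: interior grid points.** Eventually $f\ge(1-\epsilon)f_*$ on $[t-Kh,t+Kh]$, and at least $(1-\epsilon)N$ snapshots remain. Thus, for $\phi\in\mathcal F_\circ$,
$$
\mathbb E\exp\Big\{-\lambda_\rho\kappa\sum_\ell\phi(s_\ell)^2\Big\}\le\exp\Big\{-(1-\epsilon)^2Nf_*h\int(1-e^{-\lambda_\rho\kappa\phi^2})\Big\}.
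$$
Bound (15) by a sum over $\phi$, choosing the best deterministic $\rho$ for each term. By Lemma 3(ii),
$$
P(t\text{ fails})\lesssim\exp\{-\Psi((1-\epsilon)^3Nf_*h,\kappa)\}.
$$
Put $h_1=(1-\epsilon)^4h>h_\circ$. By (4), (5) and monotonicity, the right side is at most $h_1^{1/(1-\epsilon)}=o(h)$. There are $O(1/h)$ grid points, so with probability tending to one no interior point fails.

**Step 4: the other grid points.** There are $O(1)$ of these, and eventually none unless $I=[0,1]$. Since $Nh\to\infty$, Chebyshev's inequality and Lemma 3(iii) show that, with probability tending to one, each has $S\ge(1-\epsilon)^2Nf_\partial hJ_1$. Then
$$
\kappa S\ge2(1-\epsilon)^{-3}\log n,
$$
and $\kappa S\to\infty$ by (6). With $\rho=\epsilon$, the logarithm of the right side of (15) is at most
$$
\tfrac\epsilon2\kappa S\{(1-\epsilon)^3-(1-\epsilon)\}\to-\infty.
$$

If no grid point fails, the error on the grid is at most $(1+\epsilon)(1-\epsilon)^{-2}\delta+o(\delta)$. Linear interpolation adds at most $\epsilon^2\delta/8$. All bounds are uniform over $\Theta$, and $\delta=(1-\epsilon)^{-10}\delta_*$. ∎

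### A.5 Proof of Theorem 2

(i) Elementary minimization gives
$$
\Gamma_\tau=\min_{0<\rho\le1}\frac{a+\rho b}{\lambda_\rho},\qquad\text{so that}\qquad\max_{0\le\rho\le1}(\lambda_\rho\Gamma_\tau-\rho b)=a.
$$
Let $h_0^5=\Gamma_\tau/(J_2f_*NdC^2)$, and take $h=ch_0$ for fixed $c>0$. Since $2(a+b)\le\Gamma_\tau\le4(a+b)$ and $a\to\infty$, we have $\log(1/h)=a+O(\log a)$.

Next, $N\gg d^{1/4}(a+b)$. For $N\le n^2$ this follows from the assumption, because $a+b\lesssim\log n$. For $N>n^2$ it follows from $d\lesssim n$. Consequently $\kappa=dC^2h^4\to0$. For $g\in\mathcal G$,
$$
(1-\kappa)\lambda_\rho\kappa\int g^2\le\int(1-e^{-\lambda_\rho\kappa g^2})\le\lambda_\rho\kappa\int g^2,
$$
and $Nf_*h\kappa J_2=c^5\Gamma_\tau$. Hence $\Psi(Nf_*h,\kappa)$ is at most $c^5a$ when $c<1$, and at least $(1-o(1))c^5a$ when $c>1$. Thus $h_\circ\sim h_0$, which proves (i).

(ii) We first show that
$$
\lim_{z\to\infty}\inf_{g\in\mathcal G}\int(1-e^{-zg^2})=4. \tag{16}
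$$
Consider the even function equal to $1-s^2/2$ on $[0,1]$, to $(2-s)^2/2$ on $[1,2]$, and to zero beyond. Smoothing and rescaling it shows that the infimum is at most four for every $z$.

Conversely, take $z_k\to\infty$ and $g_k\in\mathcal G$, normalized so that $g_k(0)=1$. A subsequence converges in $C^1[-2,2]$ to some $g$ with $g(0)=1$, $g'(0)=0$ and 1-Lipschitz derivative. If $g(s)=g'(s)=0$, then $1=|\int_0^sg'|\le s^2/4$. So the zeros of $g$ in $(-2,2)$ are isolated, and Fatou's lemma proves (16).

Now take $h=c\log N/(4f_*N)$, so that $\log(1/h)\sim\log N$, and put $\kappa=dC^2h^4$. By assumption, we can choose $\rho\to0$ with $\rho\kappa\to\infty$ and $\rho\log n=o(\log N)$. Then (16) gives $\Psi(Nf_*h,\kappa)\sim c\log N$. Therefore $h_\circ\sim\log N/(4f_*N)$. The assumption also gives $h_\partial=o(h_\circ)$. ∎

### A.6 Proof of Proposition 1

Sufficiency follows from Theorem 1. For necessity, put $\omega=\min\{N,Nd/\log n\}$. If Condition 2 fails, then $\omega$ is bounded along a subsequence. Suppose that, along it, some estimator has error at most $\varepsilon_m\to0$ with probability tending to one, uniformly over $\Theta$.

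Multiply $N$ by positive integers so that the new value $\omega'$ tends to infinity while $\omega'^2\varepsilon_m\to0$. By ignoring the added snapshots, the estimator keeps its accuracy. Condition 2 holds for the enlarged problem, and (6) with $h=2h_\circ$ gives $\delta_*\gtrsim\omega'^{-2}\gg\varepsilon_m$. This contradicts the lower bound in Theorem 1. ∎
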